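# The Order of the Coalescence Time of a Perfect Sampler for Symmetric Discretized Dirichlet Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui, Motoki, Kamatani and Kijima gave a monotone coupling from the past algorithm for the $n$-dimensional Dirichlet distribution discretized with grid size $1/\Delta$. They bounded its expected number of transitions by $\mathrm O(n^3\ln\Delta)$, and their simulations suggested that this bound is tight. We determine the true order when all parameters equal $u\ge0$. For all $n\ge3$ and $\Delta>n$ it is
$$\Theta\bigl(n^3\min\{\Lambda,\ n(1+u\Lambda)\}\bigr),\qquad \Lambda=\ln(\Delta-n+1),$$
with absolute constants. In particular, for $u=0$ the expected number of transitions stops growing at $\Theta(n^4)$, however fine the grid is. The upper bound also holds for every non-increasing parameter vector with largest entry $u$. For equal parameters, we obtain the asymptotic value $(2/\pi^2)n^3\Lambda$ when $n$, $\Lambda$ and $n(u+1/\Lambda)$ tend to infinity.

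## 1 Introduction

In this paper, we determine how far the analysis of the perfect sampler of Matsui, Motoki, Kamatani and Kijima [7] can be improved. The sampler runs two extreme copies of a Markov chain with common random numbers until they agree. Each transition resamples two adjacent coordinates. For parameters in non-increasing order, [7] proves that the expected coalescence time is $\mathrm O(n^3\ln\Delta)$. On experimental evidence, it also suggests that this is the true order, so that a running time independent of $\Delta$ would require another chain.

We show that the answer depends on the size of the parameters. Put $\Lambda=\ln(\Delta-n+1)$, which is of order $\ln\Delta$ when $\Delta\ge2n$. If $n\ge3$ and all parameters equal $u$, there are three regimes.

| Range | Expected coalescence time |
|---|---|
| $u\ge1/n$ or $\Lambda\le n$ | $\Theta(n^3\Lambda)$ |
| $u\le1/n$ and $n\le\Lambda\le1/u$ | $\Theta(n^4)$ |
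| $u\le1/n$ and $\Lambda\ge1/u$ | $\Theta(n^4u\Lambda)$ |

The first line confirms the suggested order, and the other two show where it fails. The value $u=0$ is allowed in [7], and there the unmodified algorithm makes $\mathrm O(n^4)$ transitions in expectation on every grid. Our upper bound extends to unequal parameters. Hence the table also gives the worst case over all non-increasing parameter vectors bounded by $u$.

The closest earlier lower bound is Wilson's [10], who found the coupling time $(2/\pi^2)n^3\ln n$ for a chain on lattice paths. We use his sine eigenfunction. For equal parameters it shows that the *mean* difference of the two copies decays at a rate independent of $u$ and $\Delta$, so it cannot distinguish the three regimes. We therefore study a small power of the difference for the upper bound, and its logarithm for the lower bound.

Section 2 recalls the sampler, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses simulations and related work. The Appendix contains the estimates on discretized beta distributions and on the stationary distribution.

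## 2 Definitions and Notations

Throughout, $n\ge3$ and $\Delta>n$ are integers, and
$$N=n-1,\qquad m=\Delta-n,\qquad \Lambda=\ln(m+1),\qquad \gamma=\frac{1-\cos(\pi/n)}{N}.$$
Thus $\gamma=\Theta(n^{-3})$ and $\gamma\sim\pi^2/(2n^3)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Discretized Dirichlet Distribution

Let $\Omega$ be the set of positive integer vectors $(x_1,\dots,x_n)$ with sum $\Delta$. Given $u_1,\dots,u_n\ge0$, the discretized Dirichlet distribution gives $x\in\Omega$ probability proportional to $\prod_i x_i^{u_i-1}$.

For $u,v\ge0$ and an integer $b\ge2$, let $f_b$ be the distribution on $\{1,\dots,b-1\}$ with $f_b(l)\propto l^{u-1}(b-l)^{v-1}$. Put $g_b(j)=\sum_{l\le j}f_b(l)$. For $\lambda\in[0,1)$, let $k_b=k_b(\lambda)$ be the integer $k$ with $g_b(k-1)\le\lambda<g_b(k)$.

A transition of the chain $\mathcal M^{\mathrm P}$ of [7] draws $i\in\{1,\dots,N\}$ and $\lambda\in[0,1)$ uniformly and independently. It replaces $(x_i,x_{i+1})$ by $(k_b,b-k_b)$, where $b=x_i+x_{i+1}$ and $(u,v)=(u_i,u_{i+1})$. The discretized Dirichlet distribution is stationary.

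### 2.2 Coupling From the Past

Write $\mathrm c_x(i)=x_1+\dots+x_i$, and $x\succeq y$ if $\mathrm c_x\ge\mathrm c_y$. The largest and smallest states are $X_{\mathrm U}=(m+1,1,\dots,1)$ and $X_{\mathrm L}=(1,\dots,1,m+1)$. We use the following results.

**Theorem 1** ([7, Lemmas 4, 5 and 2]).

1. *(Alternating inequalities.) For all $u,v\ge0$, $b\ge2$ and $\lambda$, we have $k_{b+1}-k_b\in\{0,1\}$.*
2. *If $u\ge v$, then $\Pr[k_{b+1}-k_b=1]\ge1/2$.*
3. *Transitions with common $(i,\lambda)$ preserve $\succeq$.*

The coalescence time $T_*$ is the least $t$ such that the copies started from $X_{\mathrm U}$ and $X_{\mathrm L}$ at time $-t$ agree at time $0$. The perfect sampler, Algorithm 1 of [7], executes between $2T_*$ and $8T_*$ transitions.

Let $X,Y$ be the copies run forward from $X_{\mathrm U},X_{\mathrm L}$ with common random numbers, and let $T$ be their meeting time. Then $T$ has the law of $T_*$, and $\Pr[T>s+t]\le\Pr[T>s]\Pr[T>t]$ (Propp and Wilson [8]).

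### 2.3 Difference of the Two Copies

Put $h(i)=\mathrm c_X(i)-\mathrm c_Y(i)$ for $0\le i\le n$. We always have $h(0)=h(n)=0$. All other values are initially $m$, and $T$ is the first time at which $h\equiv0$. A prime denotes a value after one transition.

Consider a transition at $i$, and let $b_X,b_Y$ be the two pair sums. Define
$$B=\frac{k_{b_X}-k_{b_Y}}{b_X-b_Y}\quad(b_X\ne b_Y),\qquad B=\frac{k_{b_X}}{b_X}\quad(b_X=b_Y).$$
Theorem 1 gives $B\in[0,1]$. Only $h(i)$ changes, and since $b_X-b_Y=h(i+1)-h(i-1)$,
$$h'(i)=(1-B)h(i-1)+Bh(i+1).\tag{1}$$
Hence $h$ remains unimodal, with values in $[0,m]$.

Given the past and $i$, we have $\mathrm E[B]\ge1/2$ if $u_i\ge u_{i+1}$. For $b_X\ne b_Y$ this follows from Theorem 1. Otherwise it follows from $f_b(l)\ge f_b(b-l)$ for $l\ge b/2$. If $u_i=u_{i+1}$, then $k_b(1-\lambda)=b-k_b(\lambda)$ almost surely, so $B$ and $1-B$ have the same law.

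## 3 Main Results

Put
$$\kappa=\min\{1,\ u_1+1/\Lambda\},\qquad\text{so that}\qquad \min\{\Lambda,\ n(1+u_1\Lambda)\}=\Lambda\min\{1,n\kappa\}.$$

**Theorem 2.** *If $u_1\ge\dots\ge u_n\ge0$, then*
$$\mathrm E[T_*]\le Cn^3\min\{\Lambda,\ n(1+u_1\Lambda)\}.$$

**Theorem 3.** *If $u_1=\dots=u_n=u\ge0$, then*
$$\mathrm E[T_*]\ge cn^3\min\{\Lambda,\ n(1+u\Lambda)\}.$$

**Theorem 4.** *Along any sequence of instances with equal parameters such that $\Lambda\to\infty$ and $n\kappa\to\infty$,*
$$\mathrm E[T_*]=\Bigl(\frac2{\pi^2}+\mathrm o(1)\Bigr)n^3\Lambda.$$

## 4 Analysis of Upper Bounds

### 4.1 Representation by Markers

Fix $0<\theta\le1$. For a transition at $i$, define $\tilde B\in[0,1]$ by
$$h'(i)^\theta=(1-\tilde B)h(i-1)^\theta+\tilde Bh(i+1)^\theta,\tag{2}$$
with $\tilde B=B$ if $h(i-1)=h(i+1)$. For $y\ge0$, $d>0$ and $x\in[0,1]$,
$$x\le\frac{(y+xd)^\theta-y^\theta}{(y+d)^\theta-y^\theta}\le x^\theta.$$
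The first inequality is concavity. For the second, write the numerator as $\theta x\int_0^d(y+xt)^{\theta-1}dt$ and use $y+xt\ge x(y+t)$. Taking $x=B$ or $x=1-B$, according to which neighbor is larger, we get
$$\tilde B\le B^\theta,\qquad 1-\tilde B\le(1-B)^\theta.\tag{3}$$

We place *markers* on $\{1,\dots,n\}$. At a transition at $i$, toss an additional coin with success probability $\tilde B$. All markers on $\{i,i+1\}$ go to $i$ on success, and to $i+1$ otherwise. This rule preserves the order of the markers and does not affect $X,Y$. Let $\alpha_t,\beta_t$ be the markers started from $1$ and $n$.

**Lemma 1.** *For every event $\mathcal A$ determined by the sequence of pairs $(i,\lambda)$,*
$$\Pr[T>t,\ \mathcal A]\le m^\theta\Pr[\alpha_t<\beta_t,\ \mathcal A].$$

**Proof:** Condition on that sequence. The conditional probability of $\alpha_t\le i<\beta_t$ obeys the linear recursion (2), and initially equals $h(i)^\theta/m^\theta$. It therefore equals $h_t(i)^\theta/m^\theta$ at all times. If $T>t$, then $h_t(i)\ge1$ for some $i$. □

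### 4.2 Non-increasing Parameters

Suppose that a transition involving a certain marker puts it on the right-hand site with conditional probability at most $1/2+1/(8n)$. If its position is $z>1$ and $y=n+1-z$, then the expected increment of $y^2$ is at least
$$\frac1N\Bigl[\Bigl(\frac12-\frac1{8n}\Bigr)(2y+1)-\Bigl(\frac12+\frac1{8n}\Bigr)(2y-1)\Bigr]\ge\frac1{2N}.\tag{4}$$
Since $y^2\le n^2$, the expected time until the marker reaches $1$, or the supposition first fails, is at most $2n^3$.

**Proof of Theorem 2:** Divide time into blocks of $8n^3$ transitions. If a marker started from $n$ at the beginning of a block reaches $1$ within the block, then $\alpha=\beta$ from that time on.

First take $\theta=1$. Then $\tilde B=B$, so (4) always applies. By Markov's inequality and Lemma 1, $\Pr[T>8n^3J]\le m4^{-J}$. Thus $\mathrm E[T]\le Cn^3\Lambda$.

It remains to prove $\mathrm E[T]\le Cn^4\kappa\Lambda$ when
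$$\theta:=C_1n\kappa\le1,$$
where $C_1$ is a large absolute constant. In this case $\kappa=u_1+1/\Lambda$, all parameters are at most $1$, and $\ln\Delta\ge\Lambda\ge1/\kappa\ge C_1n$.

Call $\max\{X_z,Y_z\}$ the *load* of a marker at $z$. While the load is at least $\Delta^{1/4}$, every transition involving the marker has $b:=\max\{b_X,b_Y\}\ge\Delta^{1/4}$. Lemma 7 in the Appendix then applies with $\kappa_b\le4\kappa$. By (3) and the inequality $(1-B)^\theta\le1-B+\min\{B,1-B\}^\theta$,
$$\mathrm E[1-\tilde B]\le\frac12+\frac{C\kappa}\theta\le\frac12+\frac1{8n}.$$
The load before this transition is at most $b$. The new load is $k_b$ on the left and $b-k_b$ on the right. By (3) and Lemma 7, the positive part of the decrease of the logarithm of the load has expectation at most $C\kappa/\theta^2$.

Call a block *good* if $Y_n\ge\Delta^{1/2}$ at its beginning. In a good block, start a marker from $n$, and follow it until it reaches $1$ or its load falls below $\Delta^{1/4}$. By (4), we are still following it at the end of the block with probability at most $1/4$. The expected sum of the decreases of its logarithmic load, while it is followed within the block, is at most
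$$8n^3\cdot\frac2N\cdot\frac{C\kappa}{\theta^2}\le\frac{C}{C_1^2\kappa}\le\frac{\ln\Delta}{16}.$$
So we stop because of a small load with probability at most $1/4$. Hence, given the past, a good block ends with $\alpha=\beta$ with probability at least $1/2$.

Let $\nu_J$ count the good blocks among the first $J$. We have shown that $2^{\nu_J}\mathbf 1\{\alpha_{8n^3J}<\beta_{8n^3J}\}$ is a supermartingale. By Lemma 1,
$$\Pr[T>8n^3J,\ \nu_J\ge J/12]\le m^\theta2^{-J/12}\le1/24$$
for $J=\lceil C\theta\Lambda\rceil$. Here we used $\theta\Lambda\ge1$.

By monotonicity, $Y_n$ is at least the last coordinate of a stationary copy. Lemma 8 therefore gives $\mathrm E[\nu_J]\ge J/6$, and so $\Pr[\nu_J\ge J/12]\ge1/12$. It follows that $\Pr[T\le8n^3J]\ge1/24$. Submultiplicativity yields $\mathrm E[T]\le192n^3J\le Cn^4\kappa\Lambda$. □

### 4.3 Equal Parameters

**Lemma 2.** *If all parameters are equal and $n\ge5$, then $\mathrm E[T]\le(\Lambda+C)/\gamma$.*

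**Proof:** Take $\theta=1$. Since $\mathrm E[B]=1/2$, the pair $(\alpha_t,\beta_t)$ evolves until meeting as the following chain $(x_t,y_t)$ on $\{1,\dots,n\}^2$: each admissible change of one coordinate by $\pm1$ has probability $1/(2N)$. Exchanging the coordinates after their first meeting, as in Karlin and McGregor [5], gives
$$\Pr[\alpha_t<\beta_t]=\Pr[x_t<y_t]-\Pr[x_t>y_t].$$
This is at most the $L^2$ distance of the density of $(x_t,y_t)$ from $1$, with respect to the uniform distribution.

The eigenvalues of the chain are $1-\gamma_j-\gamma_k\ge0$, where $\gamma_j=(1-\cos(\pi j/n))/N$ and $0\le j,k<n$. Its normalized eigenfunctions are products of cosines, bounded by $2$. Also $\gamma_j\ge\gamma\max\{1,4j^2/\pi^2\}$ for $j\ge1$. Thus, for $t\ge1/\gamma$,
$$\Pr[\alpha_t<\beta_t]\le2\Bigl(\sum_{(j,k)\ne(0,0)}e^{-2(\gamma_j+\gamma_k)t}\Bigr)^{1/2}\le Ce^{-\gamma t}.$$
Lemma 1 gives $\Pr[T>t]\le\min\{1,Cme^{-\gamma t}\}$, and we sum over $t$. □

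## 5 Analysis of Lower Bounds

In this section all parameters equal $u$. Put $w_i=\sin(\pi i/n)$ and $\nabla^2F(i)=F(i+1)-2F(i)+F(i-1)$. Then $\nabla^2w=-2N\gamma w$.

By (1), Wilson's function $\Phi=\sum_iw_ih(i)$ satisfies $\mathrm E[\Phi_t]=(1-\gamma)^t\Phi_0$. Since $\Phi_t\le\Phi_0\mathbf 1\{T>t\}$,
$$\mathrm E[T]\ge1/\gamma.\tag{5}$$

For a transition at $i$, put $y=\min\{h(i-1),h(i+1)\}$ and $d=|h(i+1)-h(i-1)|$. Given the past and $i$, the value $h'(i)$ has the law of $y+D$, where $D=k_{b+d}-k_b$ and $b=\min\{b_X,b_Y\}$. Moreover $D$ and $d-D$ have the same law, and $b+d\le m+2$. For $d\ge1$, Lemma 9 in the Appendix provides a random variable $\xi\in(0,1/2]$ such that, with $c_0=2^{-12}$,
$$\min\{D,d-D\}\ge\lfloor c_0\xi^2d\rfloor,\tag{6}$$
$$\mathrm E[\ln(1/\xi)]\le C/\kappa,\qquad \Pr[\xi\ge x]\ge c\min\{1,\kappa\ln(1/x)\}\quad(0<x\le1/4).\tag{7}$$

### 5.1 One Transition

Given $\ell>0$ and $R\ge1$, define
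$$\psi(x)=\ln\Bigl(1+\frac{\min\{x,\ell\}}R\Bigr),\qquad M=\psi(\ell),\qquad q_i=\psi(h(i)).$$
The sequence $q$ is unimodal, lies in $[0,M]$, and vanishes at $0$ and $n$. For $1\le i\le N$ put
$$s_i=|q_{i+1}-q_{i-1}|,\qquad G_i=\mathrm E[q_i'\mid i\text{ is chosen}]-\tfrac12(q_{i-1}+q_{i+1}).$$
Expectations in this subsection are conditional on the past. The first lemma says that the gain $G_i$ due to concavity controls the fluctuations.

**Lemma 3.** *We have $G_i\ge0$ and $s_i^2\le C\bigl((\kappa^{-1}+M)G_i+s_i/R\bigr)$.*

**Proof:** Assume $d\ge1$, and write $s=s_i=\psi(y+d)-\psi(y)$. Since $e^\psi$ is concave and $\mathrm E[D]=d/2$,
$$G_i\ge\mathrm E[\Gamma(D/d)],\qquad \Gamma(x)=\ln\bigl(1+x(e^s-1)\bigr)-xs.$$
The function $\Gamma$ vanishes at $0$ and $1$, and $\Gamma''\le-(1-e^{-s})^2$ on $[0,1]$. Hence $G_i\ge0$.

If $d<16/c_0$, then $s\le d/R\le C/R$, and we are done. Assume $d\ge16/c_0$, and let $s_0$ be a large absolute constant.

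*Case 1: $s\le s_0$.* By (7), $\xi\ge1/4$ with probability at least $c\kappa$. On this event $D/d\in[c_0/32,1-c_0/32]$, so $\Gamma(D/d)\ge cs^2$. Thus $G_i\ge c\kappa s^2$.

*Case 2: $s>s_0$.* We have $d\ge e^s-1$. So $\xi\ge e^{-s/8}$ implies $\min\{D,d-D\}\ge e^{-s/2}d$ by (6). By (7) and symmetry, $D/d\in[e^{-s/2},1/2]$ with probability at least $c\min\{1,\kappa s\}$. We have $\Gamma\ge s/4$ at both ends of this interval, and hence throughout it. Thus $G_i\ge c\min\{s,\kappa s^2\}$.

Since $s\le M$, both cases give $G_i\ge cs^2/(\kappa^{-1}+M)$. □

We also need to show that $q$ does not stay concentrated on few sites. Put $\sigma=\sin(\pi/n)$ and
$$S=\sum_iw_iq_i,\qquad W=\sum_{i,j}H(i,j)q_iq_j,\qquad H(i,j)=w_iw_j\bigl(1+\sigma|i-j|+w_i+w_j\bigr).$$
Then $w_iw_j\le H(i,j)\le7w_iw_j$, so $S^2\le W\le7S^2$. Call $q$ *narrow* if $\sum_i(w_iq_i)^2\ge100S^2/n$.

**Lemma 4.** *For each $p\ge1$ there is $K_p\ge28$, depending only on $p$, with the following property. If $S\ge K_p(\kappa^{-1}+M)$ and $RS^2\ge K_pn^2M$, then*
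$$\mathrm E[(S')^{-2p}]\le\bigl(1+(2p+1)\gamma\bigr)S^{-2p}.$$
*If in addition $q$ is narrow, then $\mathrm E[(W')^{-p}]\le W^{-p}$.*

**Proof:** Let $\chi_i$ be the increment of $q_i$ when $i$ is chosen. Then $\mathrm E[\chi_i]=\frac12\nabla^2q(i)+G_i$, and $|\chi_i|$ is at most the larger of $|q_{i\pm1}-q_i|$.

These differences are controlled by the $s_i$. Suppose $q_j<q_{j+1}$. If $j\ge1$, unimodality gives $q_{j+1}-q_j\le s_j$. If $j=0$, then $q_1\le s_1+s_2$, because either $q_1\le q_2$ or $q_3\le q_2$. Decreasing steps are symmetric. Adjacent nonzero weights $w_i$ differ by a factor of at most $2$, and $\sum_is_i\le4M$. So Lemma 3 gives
$$\sum_iw_i^2\mathrm E[\chi_i^2]\le C\sum_iw_i^2s_i^2\le C\bigl((\kappa^{-1}+M)G+M/R\bigr),\qquad G=\sum_iw_iG_i.\tag{8}$$

Let $F$ be either $S^2$ or $W$, and let $H_F(i,j)$ be its kernel, $w_iw_j$ or $H(i,j)$. A transition at $i$ gives $F'/F\ge1+x$, where
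$$x=\frac{2(H_Fq)_i\chi_i}{F},\qquad w_iS\le(H_Fq)_i\le7w_iS.$$
Thus $|x|\le14w_i|\chi_i|/S\le1/2$, and $(1+x)^{-p}\le1-px+C_px^2$. Averaging and using (8), we get
$$N\,\mathrm E\bigl[(F'/F)^{-p}-1\bigr]\le-\frac pF\sum_i(H_Fq)_i\nabla^2q(i)-\frac{2pG}{7S}+C_p'\frac{(\kappa^{-1}+M)G+M/R}{S^2}.$$
For large $K_p$, the last two terms sum to at most $n^{-2}$. Both $q$ and $H_F(\cdot,j)$ vanish at $0$ and $n$, so summation by parts gives
$$N\,\mathrm E\bigl[(F'/F)^{-p}-1\bigr]\le-\frac pF\sum_{i,j}\nabla_i^2H_F(i,j)\,q_iq_j+\frac1{n^2}.\tag{9}$$
For $F=S^2$, the right side is $2pN\gamma+n^{-2}\le(2p+1)N\gamma$. This proves the first assertion.

For $F=W$, we use
$$\nabla^2(w^2)(i)=2\sigma^2(1-2w_i^2),\qquad \nabla_i^2\bigl(w_i|i-j|\bigr)\ge w_i\mathbf 1\{i=j\}-2N\gamma nw_i-2\sigma.$$
Indeed, the last Laplacian equals $|i-j|\nabla^2w(i)\pm(w_{i+1}-w_{i-1})$ for $i\ne j$, and $2\cos(\pi/n)w_i$ for $i=j$. In $\nabla_i^2H$, the terms $\pm2\sigma^2w_j$ cancel. Since $2N\gamma\le\pi^2/n^2$ and $2/n\le\sigma\le\pi/n$,
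$$\nabla_i^2H(i,j)\ge w_iw_j\Bigl(\frac2n\mathbf 1\{i=j\}-\frac{10\pi^2}{n^2}\Bigr).$$
If $q$ is narrow, the double sum in (9) is therefore at least $100S^2/n^2$. As $W\le7S^2$, the right side of (9) is negative. □

### 5.2 Keeping a Level Wide

The *weight* of a level $\ell\ge0$ is $\sum_{i:h(i)\ge\ell}w_i$. A level is *wide* if its weight is at least $\delta n$, where $\delta=1/320000$. Since $w_i\ge2\min\{i,n-i\}/n$, every $I\subseteq\{1,\dots,N\}$ satisfies $\sum_{i\in I}w_i\ge|I|^2/(2n)$. So a level reached at $n/400$ or more sites is wide. In particular, $m$ is initially wide, and $0$ is always wide.

The next two lemmas may be applied at any stopping time, with $\ell$ determined by the past. Time is counted from that moment, and probabilities are conditional on the past.

**Lemma 5.** *Let $\ell$ have weight at least $a$. Let $p\ge1$, $0<\rho<1$ and $M>0$, let $t_0\ge0$ be an integer, and put $R=\ell/(e^M-1)$. Assume*
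$$R\ge1,\qquad \rho aM\ge K_p(\kappa^{-1}+M),\qquad R\rho^2a^2M\ge K_pn^2.\tag{10}$$
*Then there is a stopping time $\tau$, earlier than coalescence, at which $\ell'=\rho aMR/(4n)$ has weight at least $\rho a/4$. Except with probability at most $e^{(2p+1)\gamma t_0}(7\rho^2)^p$, we also have that $\tau\ge t_0$ and $\ell'$ is wide.*

**Proof:** Use the function $\psi$ given by $\ell$ and $R$. Initially $S\ge aM$. Stop with *failure* as soon as $S<\rho aM$. Otherwise, stop with *success* at the first time $t\ge t_0$ at which $q$ is not narrow. We stop almost surely, since $S=0$ at coalescence.

By (10), Lemma 4 applies before $\tau$. Consider the process equal to $e^{-(2p+1)\gamma t}S_t^{-2p}$ for $t<t_0$, and to $e^{-(2p+1)\gamma t_0}W_t^{-p}$ for $t\ge t_0$. Since $W\ge S^2$, it is a supermartingale up to $\tau$. It starts at no more than $(aM)^{-2p}$. On failure it is at least $e^{-(2p+1)\gamma t_0}(7\rho^2a^2M^2)^{-p}$. Optional stopping gives the stated bound on the probability of failure.

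One transition changes $S$ by at most $M$, so $S\ge\rho aM/2$ at time $\tau$. At that time put $I=\{i:w_iq_i\ge S/(2n)\}$. Then $\sum_Iw_iq_i\ge S/2$, and $h(i)\ge Rq_i\ge\ell'$ on $I$. Since $q_i\le M$, we get $\sum_Iw_i\ge\rho a/4$. On success, the Cauchy–Schwarz inequality gives $|I|\ge n/400$, so $\ell'$ is wide. □

We call the time interval in Lemma 5 a *run*. The *cost* of passing from a level $\ell$ to a level $\ell'\le\ell$ is $\ln\frac{1+\ell}{1+\ell'}$. Put
$$\omega=1+\frac1{n\kappa},\qquad K=16K_{11},\qquad M(a)=\frac{K\omega n}{a}.$$
We use two procedures.

**Standard run.** Suppose $\ell$ has weight at least $a$, where $K\le a\le n$, and $\ln(1+\ell)>2M(a)$. Take $p=11$, $\rho=1/4$ and $M=M(a)$. Then $R\ge e^M+1\ge M$ and $aM=K(n+\kappa^{-1})$, so (10) holds and $\ell'\ge R$. At the end of the run we pass to the level $R$. This costs at most $M(a)$, and the new weight is at least $a/16$. The failure probability is at most $e^{23\gamma t_0}16^{-3}$.

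**Stepwise extension.** Suppose $h\ge\ell$ on an interval $I\subseteq\{1,\dots,N\}$ with $|I|\ge2$. Whenever the chosen index $i$ has a neighbor in $I$, add $i$ to $I$ and replace $\ell$ by $\min\{\ell,h'(i)\}$. This maintains $h\ge\ell$ on $I$. Such a transition has $y+d\ge\ell$. It costs nothing if $d=0$, and otherwise (6) gives
$$1+y+D\ge\tfrac12c_0\xi^2(1+\ell).$$
By (7), every transition has conditional expected cost at most $C/\kappa$. Until $I=\{1,\dots,N\}$, each transition enlarges $I$ with probability at least $1/N$. So we reach a wide level at expected cost at most $Cn^2/\kappa$.

**Lemma 6.** *From a level of weight at least $a$, where $2\le a\le n$, one can pass to a wide level at an almost surely finite stopping time, with expected cost at most $C(n/a)^3\omega$.*

**Proof:** We make attempts $j=0,1,\dots$. Attempt $j$ starts from a level $\ell$ of weight at least $a_j=16^{-j}a$.

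- If $a_j<K$, finish by stepwise extension. This is possible because $h$ is unimodal and $a_j\ge\min\{a,K/16\}\ge2$.
- Otherwise, if $\ln(1+\ell)\le2M(a_j)$, finish by passing to level $0$.
- Otherwise, make a standard run with $t_0=0$. Finish on success, and make the next attempt on failure.

Attempt $j$ occurs with probability at most $16^{-3j}=(a_j/a)^3$. The expected cost is therefore at most
$$\sum_{j\ge0}16^{-3j}\,2M(a_j)+\Bigl(\frac Ka\Bigr)^3\frac{Cn^2}\kappa\le C\Bigl(\frac na\Bigr)^3\omega.\qquad\square$$

### 5.3 Expected Running Time

Start from the wide level $m$. While the current wide level satisfies $\ln(1+\ell)>\Lambda_0$, perform a *cycle*: make a run, and apply Lemma 6 if the run fails.

Suppose that, given the past, every run has expected length at least $t_1>0$, and every cycle has expected cost at most $c_1$. Let $\nu$ be the number of cycles. The runs are disjoint and end before $T$, so $\mathrm E[T]\ge t_1\mathrm E[\nu]$. In particular $\nu$ is almost surely finite. The total cost is at least $\Lambda-\Lambda_0$, so $c_1\mathrm E[\nu]\ge\Lambda-\Lambda_0$. Hence
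$$\mathrm E[T]\ge t_1(\Lambda-\Lambda_0)/c_1.\tag{11}$$

**Proof of Theorem 3:** Choose an absolute constant $n_0$ such that $\delta n\ge K$ and $23\gamma\le1$ for all $n\ge n_0$.

If $n<n_0$, use stepwise extension with $I=\{1,\dots,N\}$ from time $0$ to time $T$. The level falls from $m$ to $0$, so $\Lambda\le(C/\kappa)\mathrm E[T]$. This is the required bound for bounded $n$.

If $n\ge n_0$, use standard runs with $a=\delta n$ and $t_0=\lceil1/(23\gamma)\rceil$, and put $\Lambda_0=2M(a)\le C\omega$. Each run succeeds with probability at least $1-e^216^{-3}>1/2$. So we may take $t_1=cn^3$. After a failure the weight is at least $\delta n/16$, so Lemma 6 allows $c_1=C\omega$. Now (11) gives $\mathrm E[T]\ge cn^3(\Lambda/\omega-C)$. Together with (5), this yields $\mathrm E[T]\ge cn^3\Lambda/\omega$. Finally, $1/\omega\ge\frac12\min\{1,n\kappa\}$. □

**Proof of Theorem 4:** Since $\kappa\le1$, we have $n\to\infty$. Lemma 2 gives the upper bound.

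For the lower bound, fix an integer $L\ge1$, and use runs with
$$a=\delta n,\qquad M=\ln2,\qquad t_0=\lceil L/\gamma\rceil,\qquad \rho=e^{-L-3},\qquad p=2L.$$
Here $R=\ell$. Condition (10) holds when $n\kappa$ is large in terms of $L$ and $\ln(1+\ell)>\Lambda_0$, where $\Lambda_0$ depends only on $L$. The failure probability is at most
$$e^{(2p+1)(L+1)-p(2L+4)}=e^{1-3L}.$$
Passing to $\ell'=\rho\delta(\ln2)\ell/4$ costs at most $L+C$. For large $n\kappa$ we have $\omega\le2$ and $\rho\delta n/4\ge2$. So after a failure, Lemma 6 adds an expected cost of at most $Ce^{3L}$. We may thus take $c_1=L+C$ and $t_1=(1-e^{1-3L})L/\gamma$ in (11), which gives
$$\liminf\frac{\gamma\,\mathrm E[T]}\Lambda\ge\frac{(1-e^{1-3L})L}{L+C}.$$
Let $L\to\infty$. □

## 6 Discussion

We determined the order of the expected running time of the sampler of [7] for equal parameters, and hence its worst case over non-increasing parameters with a given maximum. As in [7], time is measured in transitions. For fixed $n\ge3$ and a fixed common parameter $u$, it is bounded in $\Delta$ exactly when $u=0$. Our lower bounds concern the update function of [7]. They do not address other couplings, the mixing time, or individual vectors of unequal parameters.

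The experiments of [7] on the effect of the grid size use $u=1$, which lies in the first regime. For $n=16$ and $\Delta=10^9$, its Table 3 reports a mean of $16{,}559.6$, while $(2/\pi^2)n^3\Lambda\approx17{,}200$. Its Table 2 records shorter coalescence times for small parameters. Our results show that, on fine grids, the saving for small parameters is an unbounded factor.

The continuous chain was studied by Randall and Winkler [9], and by Caputo, Labbé and Lacoin [3], who proved cutoff for fixed $u\ge1$. Those works concern total variation mixing, which takes order $n^3\ln n$ transitions and involves no grid. Wilson's coupling time result [10] has the same constant as Theorem 4, for paths whose height is at most $n$. In our setting the height $m$ may be arbitrarily large compared with $n$. We know of no earlier lower bound of order $n^3\ln\Delta$ for this sampler on arbitrarily fine grids, and of no earlier upper bound for it that is independent of $\Delta$.

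Our reading of (1) as a random walk in a random environment comes from work on walks with beta-distributed transition probabilities. Le Jan and Lemaire [6] found their sticky scaling limit, and Barraquand and Corwin [1] found a first passage percolation limit for small parameters. These limits suggested the change at $u\approx1/n$. Taking small powers is familiar from the fractional moment method for directed polymers [4]. We use no theorem from these works. In our case the coefficients $B$ depend on both current states, and this dependence requires the estimates below.

## Appendix

**Lemma 7.** *Let $u,v\in[0,1]$, $b\ge4$, $2\le b'\le b$ and $0<\theta\le1$. Put $\kappa_s=\max\{u,v\}+1/\ln s$. Let $B=(k_b-k_{b'})/(b-b')$ if $b'<b$, and $B=k_b/b$ if $b'=b$. Then*
$$\mathrm E\bigl[\min\{B,1-B\}^\theta\bigr]\le\frac{C\kappa_b}\theta,\qquad \mathrm E\Bigl[B^\theta\ln\frac b{k_b}+(1-B)^\theta\ln\frac b{b-k_b}\Bigr]\le\frac{C\kappa_b}{\theta^2}.$$

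**Proof:** Put $Z_s=\sum_{l=1}^{s-1}l^{u-1}(s-l)^{v-1}$. Using $1-e^{-x}\ge x/(1+x)$, we have
$$Z_s\ge s^{v-1}\int_1^sx^{u-1}dx\ge\frac{s^{u+v-1}}{\kappa_s},\qquad\text{and so}\qquad f_s(l)\le\frac{\kappa_ss}{l(s-l)}.\tag{12}$$
Next, $sZ_s=\sum_{l<s}l^{u-1}(s-l)^v+\sum_{l<s}l^{v-1}(s-l)^u$. Concavity of $x^u$ and $x^v$ gives
$$(s+1)Z_{s+1}-sZ_s\le s^{u-1}+s^{v-1}+(u+v)Z_s\le4\kappa_sZ_s.$$
Hence, for $l\le s/2$,
$$\frac{f_{s+1}(l)}{f_s(l)}\ge\frac{s-l}{s+1-l}\cdot\frac{s+1}{s+4\kappa_s}\ge1-\frac{2l}{s^2}-\frac{4\kappa_s}s.$$
By (12) and the alternating inequalities, for $j\le s/2$,
$$\Pr[k_s=j,\ k_{s+1}=j+1]=g_s(j)-g_{s+1}(j)\le6\kappa_s/s.\tag{13}$$

For $j\ge2$, let $\mathcal E_j$ be the event $2^{-j-1}b<k_b\le2^{-j}b$. By (12), $\Pr[\mathcal E_j]\le C\kappa_b$. We claim that $\mathrm E[B;\mathcal E_j]\le C\kappa_b2^{-j}$.

If $b'=b$ or $b'<b/2$, this follows from $B\le2k_b/b$. Otherwise $B$ is the average of $k_{s+1}-k_s$ over $b'\le s<b$. For these $s$ we have $\kappa_s\le2\kappa_b$, and $k_s\le2^{-j}b\le s/2$ on $\mathcal E_j$. So (13) proves the claim.

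Hölder's inequality now gives $\mathrm E[B^\theta;\mathcal E_j]\le C\kappa_b2^{-j\theta}$. Summing over $j$, we obtain
$$\mathrm E[B^\theta;\,k_b\le b/4]\le C\kappa_b/\theta,\qquad \mathrm E[B^\theta\ln(b/k_b);\,k_b\le b/4]\le C\kappa_b/\theta^2.$$
By (12) and $\ln(b/l)\le(b-l)/l$, both $\Pr[b/4<k_b<3b/4]$ and $\mathrm E[\ln(b/k_b);\,k_b>b/4]$ are at most $C\kappa_b$. Exchanging $u,v$ and replacing $\lambda$ by $1-\lambda$ gives the same estimates for $1-B$ and $b-k_b$. Adding them proves the lemma. □

**Lemma 8.** *There is an absolute constant $C_2$ such that, if all $u_i\in[0,1]$ and $\ln\Delta\ge C_2n$, then a discretized Dirichlet vector $x$ satisfies $\Pr[x_n\ge\Delta^{1/2}]\ge1/6$.*

**Proof:** Let $A(s)$ be the sum of $\prod_{i<n}x_i^{u_i-1}$ over positive integer vectors $(x_1,\dots,x_{n-1})$ with sum $s$. In $A(s+1)$, multiply each term by $\sum_i(x_i-1)=s+2-n$. In the $i$th summand, lower $x_i$ by one if $x_i\ge2$. This does not decrease the product, so
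$$(s+2-n)A(s+1)\le sA(s).$$
Thus $A(s+1)\le(1+4n/\Delta)A(s)$ for $s\ge\Delta/2$. It follows that $A(\Delta-k)\le2A(\Delta-k')$ for $1\le k<k'\le\Delta^{3/4}$.

The probability $P(k)=\Pr[x_n=k]$ is proportional to $k^{u_n-1}A(\Delta-k)$. Hence $kP(k)\le2k'P(k')$ in the same range. Let $\mu$ be the minimum of $k'P(k')$ over $\Delta^{1/2}\le k'\le\Delta^{3/4}$. Then
$$\Pr[x_n<\Delta^{1/2}]\le\mu(2+\ln\Delta),\qquad \Pr[x_n\ge\Delta^{1/2}]\ge\mu\bigl(\tfrac14\ln\Delta-1\bigr).$$
For $\ln\Delta\ge28$, the first probability is at most five times the second. □

**Lemma 9.** *Let $u=v\ge0$, $b\ge2$, $d\ge1$ and $b+d\le m+2$. Put*
$$D=k_{b+d}-k_b,\qquad b_*=\max\{b,\lceil(b+d)/2\rceil\},\qquad \xi=\frac{\min\{k_{b_*},b_*-k_{b_*}\}}{b_*}.$$
*Then (6) holds almost surely, and (7) holds with $\kappa=\min\{1,u+1/\Lambda\}$.*

**Proof:** We begin with (7). For $u>1$, the law of $\xi$ has an increasing likelihood ratio with respect to its law for $u=1$, and $\kappa=1$ in both cases. So assume $u\le1$.

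For $1\le l\le b_*/2$, the probability that $\xi=l/b_*$ is proportional to $l^{u-1}$, up to absolute factors. Put $J=\lfloor\log_2b_*\rfloor\le3\Lambda$. The events $2^{-j-1}<\xi\le2^{-j}$, for $1\le j\le J$, cover all outcomes. Their probabilities are within absolute factors of $2^{-ju}/\sum_{i=1}^J2^{-iu}$. This truncated geometric law has mean at most $C\min\{J,1/u\}$. For $j_0\ge1$, it gives the set $\{j\le j_0\}$ probability at least
$$\max\bigl\{\min\{1,j_0/J\},\ 1-2^{-j_0u}\bigr\}\ge c\min\{1,\kappa j_0\}.$$
This proves (7).

For (6), write $F(x)=(x(1-x))^{u-1}$ and $A_s=\sum_{l=1}^{s-1}F(l/s)$, so that $f_s(l)=F(l/s)/A_s$. We have
$$A_{s+1}\ge\tfrac s{s-1}A_s\ \ (u\le1),\qquad A_{s+1}\ge\tfrac{s+2}{s+1}A_s\ \ (1<u\le2),\qquad A_{s+2}\ge A_s\ \ (u\ge1).\tag{14}$$
The first two are instances of the monotonicity of averages in [2]. To prove them, apply respectively convexity of $F$, and concavity of $F$ with $F(0)=F(1)=0$, to
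$$\frac ls=\frac{s-l}s\cdot\frac l{s+1}+\frac ls\cdot\frac{l+1}{s+1},\qquad \frac l{s+1}=\frac l{s+1}\cdot\frac{l-1}s+\frac{s+1-l}{s+1}\cdot\frac ls,$$
and sum over $l$. The third holds because $(l+1)/(s+2)$ is at least as close to $1/2$ as $l/s$ is.

By symmetry we may assume $\lambda<1/2$. Then $k_s\le s/2$ for every $s$.

*Step 1: $k_{s+2}\le k_s+1$.* Compare $f_{s+2}(l+1)$ with $f_s(l)$ on $0\le l\le s/2$. Here $f_s(0)=0$, and both values are halved at $l=s/2$. Both sequences have sum $1/2$.

For $u\le1$, the first is at most the second at every $l\ge1$, by (14) and the shape of $F$. For $u>1$, their ratio is proportional to $\bigl(1+\frac{s+1}{l(s-l)}\bigr)^{u-1}$, which decreases in $l$. In both cases their difference changes sign once, from positive to negative. Thus $g_{s+2}(j+1)\ge g_s(j)$ for $j<s/2$. If $j=s/2$, then $g_{s+2}(j+1)\ge1/2>\lambda$. Taking $j=k_s$ proves the step.

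*Step 2: if $1\le j\le s/2$ and $r$ is even with $64(s/j)^2\le r\le s$, then $g_{s+r}(j+1)\le g_s(j)$.* The hypotheses force $j\ge2$.

First let $u\le2$. For all $t\ge2$ and $l\le t/2$,
$$f_{t+1}(l)\le(1-l/t^2)f_t(l).$$
Indeed, for $u\le1$, (14) bounds the ratio $f_{t+1}(l)/f_t(l)$ by
$$\Bigl(1+\frac1t\Bigr)^2\frac{t-l}{t+1-l}\cdot\frac{t-1}t\le1-\frac{l}{t(t+1-l)}.$$
For $1<u\le2$, it bounds the ratio by $1-1/(t+2)$.

Iterating gives $f_s(l)\ge(1+rl/(4s^2))f_{s+r}(l)$ for $l\le j$. Also $f_{s+r}(l)\ge f_{s+r}(j+1)/4$ for $j/2\le l\le j$. Hence
$$g_s(j)-g_{s+r}(j)\ge\frac{rj^2}{64s^2}f_{s+r}(j+1)\ge f_{s+r}(j+1),$$
as required.

Now let $u>2$. For $0\le t\le1$ and $0\le l\le j$, put $x_l=(l+t)/(s+tr)\in[0,1/2]$. Since $A_{s+r}\ge A_s$, it suffices to show that $\sum_{l=0}^jF(x_l)$ is non-increasing in $t$. Its derivative has the sign of $\sum_lF'(x_l)(1-rx_l)$, where
$$F'(x)=(u-1)(x(1-x))^{u-2}(1-2x)\ge0.$$
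The ratio $F'(x_l)/(j-l)$ is non-decreasing for $l<j$. So the mean of $l$ under the weights $F'(x_l)$ is at least its mean under the weights $j-l$, which is $(j-1)/3\ge j/6$. The corresponding mean of $x_l$ is at least $j/(12s)\ge1/r$. Thus the derivative is non-positive.

*Step 3: conclusion.* Step 1 and the alternating inequalities give $d-D\ge\lfloor d/2\rfloor$. It remains to bound $D$, and we may assume $c_0\xi^2d\ge1$. Since $b+d\le2b_*$, this implies $\xi^2b_*\ge2048$, and in particular $k_{b_*}\ge2$.

Let $r$ be the least even integer with $r\ge1024/\xi^2$. Then $r\le2048/\xi^2\le b_*$. For $b_*\le s\le b+d$, the integer $j=k_s-1$ satisfies $j\ge k_{b_*}/2\ge\xi s/4$. Step 2 gives $g_{s+r}(j+1)\le g_s(j)\le\lambda$, that is, $k_{s+r}\ge k_s+1$. Finally $b+d-b_*\ge d/2$, so
$$D\ge\lfloor d/(2r)\rfloor\ge\lfloor c_0\xi^2d\rfloor.\qquad\square$$
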